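# A Short Proof of the Oracle Property for Multivariate Failure Time Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the oracle theorem of Cai, Fan, Li and Zhou for the penalized pseudo-partial likelihood with a fixed number of covariates. The criterion is maximized over a ball cut by a thin slab. The null coefficients of the maximizer vanish before its rate of convergence is known, and one Lagrange multiplier equation then gives root n consistency, unconstrained local maximality and asymptotic normality. We work in the martingale framework and under the regularity conditions of those authors. Their proof tacitly takes two properties of the penalty to be uniform: its Taylor expansion at the nonzero coefficients and its slope bound at the origin. We assume the first throughout. The second is needed only to pass from one root n consistent local maximizer to all of them. Counterexamples show that neither can be omitted where it is used.

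**Key Words and Phrases:** Lagrange multiplier, marginal hazards model, oracle property, pseudo-partial likelihood, SCAD.

## 1 Introduction

A cohort study often records several failure times per family, together with many more candidate risk factors than a useful model can hold. Marginal hazards models (Wei, Lin and Weissfeld 1989, Spiekerman and Lin 1998, Clegg, Cai and Sen 1999) are a standard tool for such data. Cai, Fan, Li and Zhou, henceforth CFLZ, selected covariates in these models by penalizing the pseudo-partial likelihood. Their main result is the oracle property: a local maximizer estimates the null coefficients by exact zeros and is asymptotically normal in the remaining coordinates.

Their argument is that of Fan and Li (2001, 2002), and it has three stages. A comparison of criterion values on a sphere gives a rate of convergence. The rate and a comparison of slopes give sparsity. An expansion of the likelihood equations gives normality. Fan and Lv (2011) and Bradic, Fan and Jiang (2011) instead solve the problem in the true submodel and then verify sufficient conditions for a local maximum in the full model. Loh and Wainwright (2017) use a related construction with a side constraint, which they show to be inactive. Knight and Fu (2000) and Kinoshita and Yoshida (2019) pass to the weak limit of the rescaled criterion; for nonconvex penalties this needs a separate tightness argument.

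Shorter arguments exist in special cases. Hjort and Pollard (1993) obtain consistency and normality together when a convex function is minimized. If the penalty is constant near the nonzero coefficients, one can check that the oracle estimator itself is a local solution (Kim, Choi and Oh 2008, Fan, Xue and Zou 2014). The theorem of CFLZ assumes neither property.

Our proof has two steps, both read from one linearization of the gradient. We maximize over a ball, of radius slightly larger in order than $n^{-1/2}$, intersected with a slab around the true submodel. First, the slope of the penalty dominates the score on this whole set, so the maximizer is sparse. Second, its remaining coordinates satisfy a linear equation containing the multiplier of the ball constraint. That equation shows that the multiplier is zero, and it then becomes the expansion needed for normality. There is no preliminary rate theorem, no expansion of criterion values, no sufficient condition for a local maximum and no argmax theorem.

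The comparison of slopes is due to Fan and Li (2001). The multiplier equation is familiar from trust region methods (Moré and Sorensen 1983), and its use here is related to the inward-pointing score argument of Aitchison and Silvey (1958). Our contribution is the choice of domain and order of argument that make these two devices sufficient.

Section 2 states the results. Section 3 discusses the conditions on the penalty and shows that the original statements are false if these conditions are read only pointwise. Section 4 contains closing remarks. The Appendix gives the regularity conditions and the proofs, including those of the required facts about the unpenalized criterion.

## 2 Oracle Property of the Penalized Pseudo-partial Likelihood Estimator

Index independent clusters by $i\le n$, failure types by $j\le J$ and members of a cluster by $k\le K$. The marginal hazards are

$$h_{ijk}(t)=h_{0j}(t)\exp\{\boldsymbol\beta_0^T\mathbf x_{ijk}(t)\},\tag{2.1}$$

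where $\boldsymbol\beta_0\in\mathbb R^d$, and $J$, $K$ and $d$ are fixed.

### 2.1 The Penalized Criterion

Write $Z_{ijk}$ for the observed time, $\delta_{ijk}$ for the failure indicator, and $Y_{ijk}(t)=I(Z_{ijk}\ge t)$. The log pseudo-partial likelihood and its penalized version are

$$\ell(\boldsymbol\beta)=\sum_{i,j,k}\delta_{ijk}\Big[\boldsymbol\beta^T\mathbf x_{ijk}(Z_{ijk})-\log\sum_{l,g}Y_{ljg}(Z_{ijk})\exp\{\boldsymbol\beta^T\mathbf x_{ljg}(Z_{ijk})\}\Big],\tag{2.2}$$

$$\mathcal L(\boldsymbol\beta)=\ell(\boldsymbol\beta)-n\sum_{m=1}^dp_m(|\beta_m|).\tag{2.3}$$

Here $p_m=p_{\lambda_m}$, and the tuning parameters $\lambda_m$ are nonrandom and depend on $n$. Each $p_m$ is nonnegative, vanishes at $0$ and is continuous on $(0,\infty)$. Thus $\mathcal L$ is upper semicontinuous and attains its maximum on every nonempty compact set. Derivatives of $p_m$ are assumed to exist where a hypothesis mentions them.

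### 2.2 Rate of Convergence and Oracle Property

Split vectors as $\boldsymbol\beta=(\boldsymbol\beta_1^T,\boldsymbol\beta_2^T)^T$, where $\boldsymbol\beta_{10}$ holds the $s$ nonzero true coefficients and $\boldsymbol\beta_{20}=\mathbf 0$. Put

$$a_n=\max_{m\le s}|p_m'(|\beta_{m0}|)|,\qquad b_n=\max_{m\le s}|p_m''(|\beta_{m0}|)|,\qquad\alpha_n=n^{-1/2}+a_n.$$

Because $p_m$ changes with $n$, a Taylor expansion of it requires a uniform remainder. We state this requirement explicitly: for $m\le s$ and each fixed $C>0$,

$$p_m'(|\beta_{m0}|+u)=p_m'(|\beta_{m0}|)+p_m''(|\beta_{m0}|)\,u+o(\alpha_n)\quad\text{uniformly in }|u|\le C\alpha_n.\tag{2.4}$$

**Theorem 2.1** *Assume the framework and Conditions (A)–(D) of the Appendix, together with (2.4), and let $a_n\to0$ and $b_n\to0$. Then there is an estimator $\widehat{\boldsymbol\beta}$ with $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P(n^{-1/2}+a_n)$ that is a local maximizer of $\mathcal L$ with probability tending to one.*

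We include this result because CFLZ phrase their oracle theorem in terms of it. Our proof of the oracle theorem does not use it. Let

$$\Sigma=\operatorname{diag}\{p_m''(|\beta_{m0}|)\}_{m\le s},\qquad\mathbf b=\big(p_m'(|\beta_{m0}|)\operatorname{sgn}(\beta_{m0})\big)_{m\le s},$$

and let $A_{11}$ and $D_{11}$ be the leading $s\times s$ blocks of the matrices $A$ and $D$ of the Appendix.

**Theorem 2.2** *In addition to the conditions of Theorem 2.1, assume that $a_n=O(n^{-1/2})$ and that, for each $m>s$, $\sqrt n\lambda_m\to\infty$ and*

$$\liminf_{n\to\infty}\ \liminf_{t\to0+}\ p_m'(t)/\lambda_m>0.\tag{2.5}$$

*(a) There is a root n consistent estimator $\widehat{\boldsymbol\beta}$, which is a local maximizer of $\mathcal L$ with probability tending to one, such that $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*

$$\sqrt n\,(A_{11}+\Sigma)\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(A_{11}+\Sigma)^{-1}\mathbf b\}\to N(\mathbf 0,D_{11})\tag{2.6}$$

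*in distribution.*

*(b) Suppose that (2.5) holds uniformly on the root n scale, that is,*

$$\liminf_{n\to\infty}\ \inf_{0<t\le Cn^{-1/2}}p_m'(t)/\lambda_m>0\quad\text{for every }C>0\text{ and }m>s.\tag{2.7}$$

*Then every root n consistent local maximizer, including the one in Theorem 2.1, satisfies $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and (2.6).*

CFLZ also assume $\lambda_m\to0$, and they impose $\sqrt n\lambda_m\to\infty$ and (2.5) for $m\le s$ as well. We do not need these assumptions. Conditions (2.4) and (2.7) are absent from their statement, but their proof uses both. It uses (2.4) when the penalized likelihood equations are expanded at $\boldsymbol\beta_0$. It uses (2.7) when the penalty is said to determine the sign of $\partial\mathcal L/\partial\beta_m$ for all $0<|\beta_m|<Cn^{-1/2}$.

## 3 Conditions on the Penalty Function

**Standard Penalties**

Let $\lambda_m\to0$ and $\sqrt n\lambda_m\to\infty$. The SCAD penalty of Fan and Li (2001) has derivative $\lambda$ on $(0,\lambda]$ and derivative $0$ on $[a\lambda,\infty)$, where $a>2$ is fixed. Hence (2.7) holds, and $a_n$, $b_n$ and the remainder in (2.4) vanish for large $n$. Both parts of Theorem 2.2 therefore apply. They still apply if $n^{-1/2}t^2$ is added to the penalty, in which case $\sqrt n\,\mathbf b\to2\boldsymbol\beta_{10}$ and the bias term in (2.6) matters.

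In general, (2.4) holds whenever $p_m''\to0$ uniformly on a neighborhood of $|\beta_{m0}|$. When $\lambda_m\to0$ and $a_n\to0$, it also follows from the Lipschitz condition on $p_m''$ in Fan and Peng (2004, Condition D).

**Failure under Pointwise Conditions**

In both examples the data are i.i.d. from an ordinary Cox model ($J=K=1$) with bounded covariates and positive definite $A=D$. All tuning parameters equal $\lambda=n^{-1/4}$, and the penalty $p$ is smooth and concave on $[0,\infty)$. In each case $a_n=b_n=0$ for large $n$, and every condition on the penalty printed by CFLZ holds.

*Example 1: (2.4) cannot be omitted.* Take $d=1$ and $\beta_0=1$. Let $p'=\lambda$ on $(0,1-2/n]$ and $p'=0$ on $[1-1/n,\infty)$. By Lemma A.1, the event $\ell'(1-2/n)<0$ has probability tending to $1/2$. On this event $\mathcal L'<0$ on $[1-2/n,\infty)$, since $\ell$ is concave and $p'\ge0$. On $[1-n^{-1/3},1-2/n]$ the same lemma gives $\mathcal L'=O_P(n^{2/3})-n^{3/4}$ uniformly. So with asymptotic probability at least $1/2$ there is no local maximizer within $n^{-1/3}$ of $\beta_0$.

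*Example 2: (2.7) cannot be omitted from part (b).* Take $\boldsymbol\beta_0=(1,0)^T$. Let $p'=\lambda$ on $(0,1/n]$ and $p'=0$ on $[2/n,\infty)$, so that (2.4) holds. The maximizer of $\ell$ is root n consistent with a nondegenerate normal limit (Andersen and Gill 1982). With probability tending to one, both of its coordinates exceed $2/n$ in absolute value. The penalty is then constant near it, so it is a local maximizer of $\mathcal L$ that is not sparse.

## 4 Concluding Remarks

The slab in the proof may be arbitrarily thin, because a sparse point lies in its interior whatever its width. This is why local maximality in the full model needs no separate verification, and why the pointwise condition (2.5) suffices for part (a).

The survival model enters only through the two conclusions of Lemma A.1. Both theorems therefore hold for any twice continuously differentiable criterion that satisfies those conclusions with $A$ positive definite. In particular, the martingale property that we take from CFLZ is used only in that lemma. This property does not follow from (2.1) alone when the failure times in a cluster are dependent. For the unpenalized theory under such dependence, see Spiekerman and Lin (1998) and Clegg, Cai and Sen (1999). We have not treated a growing number of covariates or data-driven tuning parameters.

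## Appendix

Let $N_{ijk}(t)=I(Z_{ijk}\le t,\delta_{ijk}=1)$ and $M_{ijk}(t)=N_{ijk}(t)-\int_0^tY_{ijk}h_{ijk}\,du$. As in CFLZ, for each $(j,k)$ the $M_{ijk}$ are martingales for the filtration generated by $N_{1jk},\dots,N_{njk}$ and all the at-risk and covariate processes. We follow the usual conventions of this framework: the covariates are predictable, each of their paths is bounded, and the martingale integrals $\mathbf D_i$ below have mean zero.

A dot denotes summation over an index. With $\mathbf x^{\otimes0}=1$, $\mathbf x^{\otimes1}=\mathbf x$ and $\mathbf x^{\otimes2}=\mathbf x\mathbf x^T$, set

$$S^{(q)}_{jk}(\boldsymbol\beta;t)=\frac1n\sum_iY_{ijk}(t)\,\mathbf x_{ijk}(t)^{\otimes q}e^{\boldsymbol\beta^T\mathbf x_{ijk}(t)},\qquad\mathbf E_j=\frac{S^{(1)}_{j\cdot}}{S^{(0)}_{j\cdot}},\qquad\mathbf V_j=\frac{S^{(2)}_{j\cdot}}{S^{(0)}_{j\cdot}}-\mathbf E_j^{\otimes2}.$$

**Regularity conditions.** These are the conditions of CFLZ, with misprints corrected and unused clauses left out.

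(A) Follow-up is confined to a finite interval $[0,\tau]$, and $\int_0^\tau h_{0j}(t)\,dt<\infty$ for each $j$.

(B) For some closed ball $\mathcal B$ centered at $\boldsymbol\beta_0$, each $S^{(q)}_{jk}$, $q=0,1,2$, converges in probability to a nonrandom $s^{(q)}_{jk}$, uniformly on $\mathcal B\times[0,\tau]$. Form $\mathbf e_j$ and $\mathbf v_j$ from these limits in the same way as $\mathbf E_j$ and $\mathbf V_j$. The vectors

$$\mathbf D_i=\sum_{j,k}\int_0^\tau\{\mathbf x_{ijk}(t)-\mathbf e_j(\boldsymbol\beta_0;t)\}\,dM_{ijk}(t)$$

satisfy $n^{-1}\sum_i\operatorname{var}(\mathbf D_i)\to D$.

(C) Each $s^{(0)}_{jk}$ is bounded away from zero, and $A=\sum_j\int_0^\tau\mathbf v_j(\boldsymbol\beta_0;t)\,s^{(0)}_{j\cdot}(\boldsymbol\beta_0;t)\,h_{0j}(t)\,dt$ has smallest eigenvalue $\kappa>0$.

(D) For every $\varepsilon>0$, $n^{-1}\sum_iE\{\|\mathbf D_i\|^2I(\|\mathbf D_i\|>\varepsilon\sqrt n)\}\to0$.

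The following facts about the unpenalized criterion are standard, and CFLZ use them without proof. For completeness we derive them by the method of Andersen and Gill (1982).

**Lemma A.1** *In this framework and under (A)–(D):*

*(i) $n^{-1/2}\ell'(\boldsymbol\beta_0)\to N(\mathbf 0,D)$ in distribution;*

*(ii) for any $\varepsilon_n\to0$, $\ \sup_{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\varepsilon_n}\|n^{-1}\ell''(\boldsymbol\beta)+A\|=o_P(1)$.*

**Proof.** Every realization of $S^{(q)}_{jk}$ is bounded on $\mathcal B\times[0,\tau]$ and is continuous in $\boldsymbol\beta$ uniformly in $t$. The uniform limits inherit both properties, and by (C) so do $\mathbf e_j$ and $\mathbf v_j$. It follows also that $\mathbf E_j\to\mathbf e_j$ and $\mathbf V_j\to\mathbf v_j$ uniformly in probability.

Lenglart's (1977) inequality states that $P\{|W(\tau)|\ge\varepsilon\}\le\delta/\varepsilon^2+P\{\langle W\rangle(\tau)\ge\delta\}$ for all $\varepsilon,\delta>0$ and every locally square integrable martingale $W$ starting at $0$. Different clusters almost surely have no common failure time, so $\langle M_{\cdot jk}\rangle(\tau)=n\int_0^\tau S^{(0)}_{jk}(\boldsymbol\beta_0;t)h_{0j}(t)\,dt=O_P(n)$. Hence

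$$n^{-1/2}\int_0^\tau G_n\,dM_{\cdot jk}=o_P(1)\quad\text{if $G_n$ is predictable and }\sup_t|G_n(t)|=o_P(1).\tag{A.1}$$

Since $\sum_{i,k}\{\mathbf x_{ijk}-\mathbf E_j(\boldsymbol\beta_0;t)\}Y_{ijk}h_{ijk}=\mathbf 0$ for each $j$ and $t$,

$$\ell'(\boldsymbol\beta_0)=\sum_i\mathbf D_i+\sum_{j,k}\int_0^\tau(\mathbf e_j-\mathbf E_j)(\boldsymbol\beta_0;t)\,dM_{\cdot jk}(t).$$

Now (i) follows from (A.1) and the Lindeberg–Feller theorem for the independent vectors $\mathbf D_i$.

Next, $-n^{-1}\ell''(\boldsymbol\beta)=\sum_{j,k}n^{-1}\int_0^\tau\mathbf V_j(\boldsymbol\beta;t)\,dN_{\cdot jk}(t)$. As $N_{\cdot jk}(\tau)\le n$, replacing the integrand by $\mathbf v_j(\boldsymbol\beta_0;t)$ costs $o_P(1)$, uniformly in $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\varepsilon_n$. By (A.1) with $G_n=n^{-1/2}\mathbf v_j(\boldsymbol\beta_0;\cdot)$, replacing $n^{-1}dN_{\cdot jk}$ by $S^{(0)}_{jk}(\boldsymbol\beta_0;t)h_{0j}(t)\,dt$ costs another $o_P(1)$. The result tends to $A$ by (A) and (B). $\square$

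**Linearization.** Write

$$n^{-1}\mathcal L(\boldsymbol\beta_0+\mathbf u)=F(\mathbf u)-\sum_{m>s}p_m(|u_m|),\qquad F(\mathbf u)=n^{-1}\ell(\boldsymbol\beta_0+\mathbf u)-\sum_{m\le s}p_m(|\beta_{m0}+u_m|).$$

By Lemma A.1(i), $\mathbf g=\nabla F(\mathbf 0)=n^{-1}\ell'(\boldsymbol\beta_0)-(\mathbf b^T,\mathbf 0^T)^T$ is $O_P(\alpha_n)$. Since $\alpha_n\to0$ and $b_n\to0$, Lemma A.1(ii) and (2.4) give

$$\nabla F(\mathbf u)=\mathbf g-A\mathbf u+o_P(\alpha_n)\quad\text{uniformly in }\|\mathbf u\|\le r_n,\tag{A.2}$$

with $r_n=C\alpha_n$ for any fixed $C$.

We may let $C$ grow slowly. Indeed, suppose that $X_n(C)\ge0$ is nondecreasing in $C$ and is $o_P(1)$ for each fixed $C$. Choose $n_1<n_2<\cdots$ with $P\{X_n(q)>1/q\}<1/q$ for $n\ge n_q$. Then $X_n(C_n)=o_P(1)$ whenever $C_n\le q$ for $n_q\le n<n_{q+1}$. So we fix nonrandom radii satisfying (A.2) and $r_n/\alpha_n\to\infty$, where the divergence may be made as slow as we wish.

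**Proof of Theorem 2.1.** Let $\widehat{\mathbf u}$ maximize $\mathcal L(\boldsymbol\beta_0+\mathbf u)$ over $\|\mathbf u\|\le r_n$. Then $F(\widehat{\mathbf u})\ge F(\mathbf 0)$, because $p_m\ge0=p_m(0)$. By (A.2), the gradient of $F(\mathbf u)+\frac12\mathbf u^TA\mathbf u$ is uniformly $O_P(\alpha_n)$ on the ball. The mean value theorem gives

$$\tfrac12\kappa\|\widehat{\mathbf u}\|^2\le F(\widehat{\mathbf u})+\tfrac12\widehat{\mathbf u}^TA\widehat{\mathbf u}-F(\mathbf 0)\le O_P(\alpha_n)\|\widehat{\mathbf u}\|.$$

Thus $\|\widehat{\mathbf u}\|=O_P(\alpha_n)=o_P(r_n)$, and $\widehat{\mathbf u}$ is an interior point with probability tending to one. $\square$

**Proof of Theorem 2.2.** Here $\alpha_n$ is of exact order $n^{-1/2}$. By (2.5) and $\sqrt n\lambda_m\to\infty$, there are numbers $\eta_n>0$ such that

$$\gamma_n=\min_{m>s}\ \inf_{0<t\le\eta_n}p_m'(t)\quad\text{satisfies}\quad\sqrt n\,\gamma_n\to\infty.$$

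Under (2.7), $\eta_n=Cn^{-1/2}$ has this property for every $C$. In part (b) we let $C$ grow slowly, so that $\sqrt n\,\eta_n\to\infty$. Take $r_n=o(\gamma_n)$ in (A.2), and define the compact set

$$\mathcal K_n=\{\mathbf u:\ \|\mathbf u\|\le r_n,\ \ |u_m|\le\eta_n\text{ for }m>s\}.$$

Let $\widehat{\mathbf u}$ be any local maximizer of $\mathcal L(\boldsymbol\beta_0+\mathbf u)$ relative to $\mathcal K_n$. The bounds below are uniform over all such points.

*Step 1: sparsity.* By (A.2), $\sup_{\mathcal K_n}\|\nabla F\|=O_P(r_n)$, which is less than $\gamma_n$ with probability tending to one. On that event, suppose that $\widehat u_m\ne0$ for some $m>s$. Moving this coordinate toward zero keeps the point in $\mathcal K_n$ and increases $n^{-1}\mathcal L$ at a rate of at least $\gamma_n-\|\nabla F(\widehat{\mathbf u})\|>0$. This is impossible, so $\widehat{\mathbf u}_2=\mathbf 0$.

*Step 2: the multiplier equation.* On the same event, $\widehat{\mathbf u}_1$ is a local maximizer of $F(\cdot,\mathbf 0)$ on the ball $\|\mathbf u_1\|\le r_n$. At such a point the gradient is zero or an outward normal to the ball. It therefore equals $\mu\widehat{\mathbf u}_1$ for some $\mu\ge0$, with $\mu=0$ if $\|\widehat{\mathbf u}_1\|<r_n$. By (A.2),

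$$(A_{11}+\mu I)\,\widehat{\mathbf u}_1=\mathbf g_1+o_P(n^{-1/2}).\tag{A.3}$$

Whatever the value of $\mu$, the symmetric matrix on the left has all eigenvalues at least $\kappa$. Hence $\|\widehat{\mathbf u}_1\|=O_P(n^{-1/2})=o_P(r_n)$. With probability tending to one, $\widehat{\mathbf u}$ is thus interior to $\mathcal K_n$, so that $\boldsymbol\beta_0+\widehat{\mathbf u}$ is an unconstrained local maximizer of $\mathcal L$ and $\mu=0$. Since $\|\Sigma\|=b_n\to0$, equation (A.3) now reads

$$\sqrt n\,\{(A_{11}+\Sigma)\widehat{\mathbf u}_1+\mathbf b\}=n^{-1/2}\,\frac{\partial\ell(\boldsymbol\beta_0)}{\partial\boldsymbol\beta_1}+o_P(1).$$

By Lemma A.1(i), this gives (2.6) for $\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+\widehat{\mathbf u}$.

For (a), take $\widehat{\mathbf u}$ to be a maximizer over the compact set $\mathcal K_n$. For (b), both $\sqrt n\,r_n$ and $\sqrt n\,\eta_n$ tend to infinity. Any root n consistent local maximizer therefore lies in $\boldsymbol\beta_0+\mathcal K_n$ with probability tending to one, and Steps 1 and 2 apply to it. $\square$
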